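# A Counting Proof for Robust Set Cover with Exponentially Many Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feige, Jain, Mahdian, and Mirrokni [6] gave an $O(\log m\log n)$-approximation for two-stage robust set cover with $m$ weighted sets and $n$ clients, any $k$ of which may become active. Gupta, Nagarajan, and Ravi [9] improved the ratio to $O(\log m+\log n)$ with a threshold algorithm, which they analyzed by randomized rounding of a dual linear program. We show that one application of the pigeonhole principle can replace this rounding. The resulting proof uses no linear programming, online algorithm, or probabilistic inequality. It gives the ratio $2H_n+\log_2 m$, where $H_n$ is the $n$th harmonic number, even if each set has its own inflation factor (at least 1, and independent of the scenario). For the variant with a separate bound on the number of active clients in each part of a partition, a short sampling argument gives the ratio $2H_n\log_2(em)$.

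## 1 Introduction

A planner must often pay for resources before knowing which clients will need them. Buying early may be wasteful, while buying late is more expensive. *Two-stage robust optimization* asks for the balance between the two that has the least total cost in the worst case. Dhamdhere, Goyal, Ravi, and Singh [3] gave approximation algorithms for such problems when the possible sets of clients, called *scenarios*, are listed in the input.

Feige, Jain, Mahdian, and Mirrokni [6] allowed every set of at most $k$ clients to be a scenario. Their main result [6, Theorem 3] is an $O(\log m\log n)$-approximation for weighted set cover in this model. They approximately solve an exponential-size LP by the ellipsoid method and then round the solution. The separation oracle approximates a max-min problem by means of a competitive algorithm for online fractional set cover.

The simplest proof we know in the literature is that of Gupta, Nagarajan, and Ravi [9, Section 3], who also improved the ratio to $O(\log m+\log n)$. Their algorithm covers in advance the clients that are expensive to serve individually. The difficulty is to show that these clients have a cheap fractional cover. For this they round the costs to integers, take an optimal dual solution, round it at random, apply two Chernoff bounds, and extract a scenario from the $k$ largest dual values. They finish with the guarantee of the greedy algorithm relative to the LP. Their lemma is reused for multistage problems in [10], and El Housni and Goyal [5] generalize it to fractional covering programs. El Housni, Foussoul, and Goyal [4] treat more general uncertainty sets, again by randomized LP rounding.

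In this paper, we analyze the threshold algorithm directly, without passing through fractional covers.

### 1.1 Preliminaries

An instance of *robust set cover* has a set $\mathcal C$ of $n$ clients, a family $\mathcal R$ of $m\ge2$ subsets whose union is $\mathcal C$, and an integer $k\ge1$. A set $r\in\mathcal R$ costs $c_r\ge0$ in the first stage and $d_r=\lambda_rc_r$ in the second stage, where $\lambda_r\ge1$. In the basic model of [6], all the $\lambda_r$ are equal to one number $\lambda$. For a collection $F\subseteq\mathcal R$, we write $c(F)$ and $d(F)$ for its total costs in the two stages.

The scenarios are the sets of at most $k$ clients. A solution buys a collection $F_0$ in the first stage. Once a scenario $S$ is revealed, it buys a collection $F_S$ such that $F_0\cup F_S$ covers $S$. Its cost is $c(F_0)+\max_S d(F_S)$. An algorithm must compute $F_0$, and also $F_S$ for any given $S$, in polynomial time.

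Fix an optimal solution and write its cost as $\mathrm{OPT}=A+B$. Here $A$ is the cost of its first-stage collection $F^*$, and $B$ is its largest second-stage cost. Let
$$p_i=\min\{d_r:\ i\in r\}$$
be the cost of serving client $i$ alone in the second stage. Logarithms are to base 2 unless indicated, and $H_n=1+\frac12+\dots+\frac1n$, with $H_0=0$.

The *greedy algorithm* covers a set $U$ of clients as follows. While the set $X\subseteq U$ of uncovered clients is nonempty, it picks a set that attains
$$q(X)=\min_{r:\ r\cap X\ne\emptyset}\ \frac{c_r}{|r\cap X|}.$$
Every set satisfies $q(X)\,|r\cap X|\le c_r$. Summing over any collection $F$ gives
$$q(X)\cdot(\text{number of clients of $X$ covered by $F$})\ \le\ c(F).\tag{1}$$
We use the standard harmonic bound for this algorithm (see Chvátal [2]).

**Lemma 1** *Let $K\ge0$. If $q(X)\,|X|\le K$ for every nonempty $X\subseteq U$, then the greedy cover of $U$ costs at most $KH_n$.*

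**Proof:** A step that covers $a$ of the $x$ remaining clients costs at most $aK/x\le K(H_x-H_{x-a})$. These bounds sum to $KH_{|U|}$. ■

### 1.2 Our Contribution

In Section 2, we prove that the threshold algorithm has approximation ratio at most $2H_n+\log m$. This implies Theorem 3 of [6], as well as the stronger $O(\log m+\log n)$ bound of [9].

The simplification comes from asking for less. The greedy algorithm does not need a cheap fractional cover of the expensive clients. It only needs a cheap way to cover *half* of those that remain, and this follows by counting. A cheap cover of expensive clients consists of few sets, so there are few such covers. One of them must therefore serve many scenarios, and so it must cover many clients.

The algorithm is due to [9], as is the idea of treating the clients covered by $F^*$ separately. Counting small covers against $k$-tuples is also a known device. It is the Occam's razor argument of Blumer et al. [1], and Grandoni et al. [7] used it to analyze a greedy algorithm for universal stochastic set cover. Our contribution is the observation that, at the threshold of [9], this count replaces the entire LP argument.

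Footnote 1 of [6] states, without details, that the results there extend to clients partitioned into groups with separate bounds. Section 3 proves the $O(\log m\log n)$ bound in that model too, using a single run of the greedy algorithm. The proof of the main theorem does not depend on that section. We do not treat the oracle model of [6], scenario-dependent inflation, or the other problems studied there.

## 2 A counting approach for robust set cover

This section contains the proof of the main theorem. The algorithm is that of [9], except that we try the values $p_i$ themselves as thresholds.

1. For each $\tau\in\{0\}\cup\{p_i:i\in\mathcal C\}$, compute the greedy cover $G_\tau$ of $U_\tau=\{i:\ p_i>\tau\}$.
2. In the first stage, buy the cover $G_\tau$ that minimizes $c(G_\tau)+k\tau$.
3. In the second stage, for each active client $i$ that is still uncovered, buy a set containing $i$ at cost $p_i$.

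Step 3 serves at most $k$ clients, each at cost at most $\tau$. The algorithm therefore pays at most $\min_\tau\,(c(G_\tau)+k\tau)$. To bound this minimum, we use the following lemma.

**Lemma 2** *Let $Y$ be a set of clients, none of them covered by $F^*$, such that $p_i>\frac{B\log m}{k}$ for all $i\in Y$. Then some collection $F$ with $d(F)\le B$ covers at least half of $Y$.*

**Proof:** We may assume that $Y$ is nonempty. Consider the $|Y|^k$ sequences of $k$ clients from $Y$, with repetitions allowed. The clients of each sequence form a scenario that the optimal solution covers entirely in the second stage. So we can assign to each sequence an inclusion-minimal cover $F$ with $d(F)\le B$.

Every set in such a cover contains a client of $Y$, and hence has $d_r>\frac{B\log m}{k}$. The cover thus has at least one and at most $s=\lfloor k/\log m\rfloor$ sets. It can be written as a list of exactly $s$ sets with repetitions, so at most $m^s\le2^k$ different covers are assigned.

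By the pigeonhole principle, some cover $F$ is assigned to at least $(|Y|/2)^k$ sequences. If $F$ covers $z$ clients of $Y$, then it covers only $z^k$ sequences. Hence $z\ge|Y|/2$. ■

**Theorem 1** *For robust set cover with at most $k$ active clients and inflation factors $\lambda_r\ge1$, the above algorithm is a deterministic polynomial-time $(2H_n+\log m)$-approximation.*

**Proof:** The algorithm runs the greedy algorithm at most $n+1$ times, so it takes polynomial time. Let $\tau$ be the largest threshold in Step 1 with $\tau\le\frac{B\log m}{k}$. It exists because $0$ is a threshold. Since every $p_i$ is a threshold, all clients $i\in U_\tau$ have $p_i>\frac{B\log m}{k}$.

Take any nonempty $X\subseteq U_\tau$, and let $Y$ be the part of $X$ that $F^*$ does not cover. Applying (1) to $F^*$ and to the collection $F$ of Lemma 2 gives
$$q(X)\,|X\setminus Y|\le A\qquad\text{and}\qquad q(X)\,\frac{|Y|}2\le c(F)\le d(F)\le B.$$
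Thus $q(X)\,|X|\le A+2B$. By Lemma 1, the algorithm pays at most
$$c(G_\tau)+k\tau\ \le\ H_n(A+2B)+B\log m\ \le\ (2H_n+\log m)\,\mathrm{OPT}.\qquad\blacksquare$$

When all inflation factors equal some $\lambda>1$, we can also run the count in base $\lambda$. With the threshold $\frac{B\log_\lambda m}{k}$, at most $\lambda^k$ covers are assigned, so one of them covers at least $|Y|/\lambda$ clients. Its first-stage cost is at most $B/\lambda$, which gives $q(X)\,|X|\le A+B$. In this case the same algorithm therefore also has ratio at most $H_n+\log_\lambda m$.

## 3 The partition model

We now suppose that $\mathcal C$ is partitioned into $\mathcal C_1,\dots,\mathcal C_t$, and that a scenario is any set with at most $k_j$ clients in each $\mathcal C_j$. We assume $k_j\ge1$, since clients that are never active can be deleted. The symbols $F^*$, $A$, and $B$ refer to an optimal solution in this model. The treatments of this model in [6, 8], and of its fractional version in [5], rely on online algorithms.

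As in [5], we use a separate threshold in each part. We let the greedy algorithm choose the thresholds by presenting them to it as additional sets.

1. For each $j$ and each $i\in\mathcal C_j$, create an *auxiliary set* $D_i=\{i'\in\mathcal C_j:\ p_{i'}\le p_i\}$ of cost $k_jp_i$.
2. Cover $\mathcal C$ greedily, using the auxiliary sets together with the sets $r\in\mathcal R$ at costs $c_r$. In the first stage, buy the chosen sets that belong to $\mathcal R$.
3. In the second stage, serve each uncovered active client $i$ at cost $p_i$.

Every client served in Step 3 lies in a chosen auxiliary set. A scenario has at most $k_j$ clients in a set $D_i\subseteq\mathcal C_j$, and each costs at most $p_i$ to serve. So the algorithm pays at most the cost of the greedy cover in Step 2.

To bound this cost, we sample a scenario, as in [6, Lemma 3] and [9]. The greedy ratio $q(X)$ takes the place of their dual solution.

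**Theorem 2** *For robust set cover in the partition model with inflation factors $\lambda_r\ge1$, the above algorithm is a deterministic polynomial-time $2H_n\log(em)$-approximation.*

**Proof:** Fix a nonempty $X\subseteq\mathcal C$, and let $q=q(X)$, where the minimum now includes the auxiliary sets. By Lemma 1, it suffices to show that $q|X|\le A+2B\log(em)$. We may assume $q>0$. Let $Y$ be the part of $X$ that $F^*$ does not cover. By (1), $q|X\setminus Y|\le A$, so it remains to show that $q|Y|\le2B\log(em)$.

For each $j$ such that $Y_j=Y\cap\mathcal C_j$ is nonempty, let $Z_j$ consist of the $\lceil|Y_j|/2\rceil$ clients of $Y_j$ with the largest values $p_i$, breaking ties arbitrarily. For $i\in Z_j$, the set $D_i$ contains $i$ and all of $Y_j\setminus Z_j$, and hence at least $|Z_j|$ clients of $X$. The definition of $q$ then gives
$$w_j:=\frac{q\,|Z_j|}{k_j}\ \le\ p_i\qquad\text{for all } i\in Z_j.\tag{2}$$

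From each $Z_j$, draw $k_j$ clients uniformly with replacement, all draws being independent. Give each draw from $Z_j$ the weight $w_j$. The total weight is always $q\sum_j|Z_j|\ge q|Y|/2$. For $r\in\mathcal R$, let $W_r$ be the total weight of the draws that land in $r$.

Suppose that $r$ meets $X$, so that $d_r\ge c_r\ge q>0$. By (2), $W_r/d_r$ is a sum of independent random variables with values in $[0,1]$, one for each draw. Its mean is at most 1, because
$$\mathbb E[W_r]=q\sum_j|r\cap Z_j|\ \le\ q\,|r\cap X|\ \le\ c_r\ \le\ d_r.$$
A random variable $\xi\in[0,1]$ satisfies $\mathbb E[2^\xi]\le1+\mathbb E[\xi]\le e^{\mathbb E[\xi]}$. Multiplying over the draws, we get $\mathbb E[2^{W_r/d_r}]\le e$. Hence, for some outcome, the sum of $2^{W_r/d_r}$ over the sets $r\in\mathcal R$ meeting $X$ is at most $em$. The other sets have $W_r=0$, so in this outcome $W_r\le d_r\log(em)$ for all $r\in\mathcal R$.

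The clients drawn in this outcome form a scenario, and $F^*$ covers none of them. They therefore have a cover $F\subseteq\mathcal R$ with $d(F)\le B$. Every draw lands in some set of $F$, so
$$\frac{q|Y|}{2}\ \le\ \sum_{r\in F}W_r\ \le\ B\log(em).\qquad\blacksquare$$
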